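\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{mthd}{Method}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Sharp Convergence Criterion for the Projected Type Iteration Method for Linear Complementarity Problems with $H_+$-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kumar, Deepmala and Das proved that their projected type iteration for the linear complementarity problem converges for $H$-compatible splittings of $H_+$-matrices whose entries are suitably small. We prove global linear convergence for every $H$-splitting of every $H_+$-matrix, whether or not the iterates are projected onto the nonnegative orthant. For the recursion without projection we give a weaker spectral condition, and show that it is necessary and sufficient for convergence on a class of splittings defined by the moduli of the entries. The exact parameter range of the accelerated overrelaxation variant follows.
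\end{abstract}

\section{Introduction}

Linear complementarity problems arise from quadratic programs, bimatrix games and discretized free boundary problems; see \cite{CPS}. Given $A\in\R^{n\times n}$ and $\sigma\in\R^n$, the problem LCP$(\sigma,A)$ asks for $x\in\R^n$ with
\begin{equation}\label{lcp}
x\ge0,\qquad Ax+\sigma\ge0,\qquad x^T(Ax+\sigma)=0 .
\end{equation}
Large sparse instances are often solved by projected relaxation or by the modulus-based splitting methods of Bai \cite{Bai}. Both families are surveyed in \cite{review}. Wu and Li \cite{WuLi} introduced a modulus-based iteration that acts on $x$ itself. Kumar, Deepmala and Das \cite{KDD} proposed a shifted iteration of this form. For a splitting $A=M-N$, with $D$ the diagonal part of $A$, it reads
\begin{equation}\label{iter}
(M+2I+D)x^{k+1}=(N+I+D)x^k+|(A-I)x^k+\sigma|-\sigma .
\end{equation}

Put $B=D-A$. The main theorem of that paper \cite[Theorem 4.2]{KDD} gives convergence when $A$ is an $H_+$-matrix, the splitting is $H$-compatible, and
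\begin{equation}\label{old}
\begin{gathered}
\text{either all $a_{ii}<1$,}\\
\text{or all $a_{ii}\ge1$ and $\langle A\rangle+2I-D-|B|$ is an $M$-matrix.}
\end{gathered}
\end{equation}
The last matrix equals $2(I-|B|)$, so both alternatives force $\rho(|B|)<1$. This is a strong restriction, which the test problems of \cite{KDD} do not satisfy. Analogous alternatives appear for related modulus-based methods in \cite[Theorem 4.2]{KDD2} and, recently, in \cite[Corollary 4.2]{SKD}. These results rest on an error estimate $|e^{k+1}|\le T|e^k|$ with $\rho(T)<1$. Example \ref{ex2} shows that in general \eqref{iter} satisfies no such estimate, even for the Gauss--Seidel splitting of a $2\times2$ $M$-matrix.

In this article we estimate the increments $x^{k+1}-x^k$ instead of the errors, and obtain the following results.
\begin{enumerate}
\item Condition \eqref{old} can be deleted, and the splitting can be any $H$-splitting (Corollary \ref{corH}). This also holds if each iterate is replaced by its positive part. The rate and the error bound are explicit (Theorem \ref{thmW}).
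\item Much less than an $H$-splitting is needed. For an $H_+$-matrix, \eqref{iter} converges linearly as soon as $M$ has positive diagonal and a number $\rho_*$, formed from the ratios $|a_{ij}|/a_{ii}$ and $|n_{ij}|/m_{ii}$, is at most $1$ (Theorem \ref{main}).
\item The condition $\rho_*\le1$ is necessary and sufficient for convergence on the class of splittings dominated by these ratios, in the sense of Definition \ref{dom} (Theorem \ref{exact}). The accelerated overrelaxation variant with parameters $\alpha>0$ and $\beta$ converges for all $H_+$-matrices exactly when $\alpha\le1$ and $|\alpha-\beta|\le1$ (Corollary \ref{corAOR}).
\end{enumerate}
The proof of Theorem \ref{main} borrows the multiplier idea of Zames and Falb \cite{ZF} from control theory; see \cite{Noori} for its recent use with the function $\max(0,\cdot)$. The work here lies in constructing a suitable multiplier for each row of the iteration.

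Section 2 contains definitions and lemmas. Section 3 states the methods and proves the two basic estimates. Section 4 derives the convergence theorems and their converses. Section 5 gives two examples, and Section 6 concludes.

\section{Preliminaries}

Inequalities, moduli, minima and maxima of vectors and matrices are taken entrywise. We write $x_+=\max(0,x)$, $\one$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $\rho$ for the spectral radius. Also $A=D-B=D-L-U$, with $L$ strictly lower and $U$ strictly upper triangular.

\begin{defn}[\cite{BP,FS}]
The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a $Z$-matrix with a nonnegative inverse. A matrix $A$ is an $H$-matrix if $\langle A\rangle$ is an $M$-matrix, and an $H_+$-matrix if it is also real with positive diagonal. A splitting $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is an $M$-matrix. It is $H$-compatible if $\langle M\rangle-|N|=\langle A\rangle$.
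\end{defn}

\begin{defn}\label{defrho}
Let $J,K\ge0$ be $n\times n$ matrices with zero diagonal. For $t\in[0,1]^n$ put
\[
R(t)_{ij}=\sqrt{(1-t_i)J_{ij}^2+t_iK_{ij}^2},\qquad
\rho_*(J,K)=\max_{t\in[0,1]^n}\rho(R(t)).
\]
If $A=M-N$ and both $A$ and $M$ have positive diagonal, the \emph{ratio matrices} of the splitting have zero diagonal and
\[
J_{ij}=\frac{|a_{ij}|}{a_{ii}},\qquad K_{ij}=\frac{|n_{ij}|}{m_{ii}}\qquad(i\ne j).
\]
\end{defn}

A matrix $A$ with positive diagonal is an $H_+$-matrix if and only if $\rho(J)<1$. Since $R(t)\le\max(J,K)$, we have the simple bound $\rho_*(J,K)\le\rho(\max(J,K))$.

\begin{lem}[\cite{BP,CPS}]\label{std}
\emph{(a)} For $X\ge0$ the following are equivalent: $\rho(X)<1$; $I-X$ is an $M$-matrix; $Xv<v$ for some $v>0$.

\emph{(b)} If $0\le X\le Y$, then $\rho(X)\le\rho(Y)$, strictly if $Y$ is irreducible and $X\ne Y$. A principal submatrix of $X$ has spectral radius at most $\rho(X)$. If $\rho(X)>0$, equality holds for some irreducible principal submatrix.

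\emph{(c)} A $Z$-matrix that is entrywise at least an $M$-matrix is an $M$-matrix. Real or complex $H$-matrices are nonsingular.

\emph{(d)} If $A$ is an $H_+$-matrix, then LCP$(\sigma,A)$ has exactly one solution $x^*$ for each $\sigma$.
\end{lem}

Part (a) of the next lemma is the usual policy improvement argument for matrices whose rows vary independently; compare \cite{BN}.

\begin{lem}\label{weights}
Suppose that $\rho_*(J,K)<1$.

\emph{(a)} There is $v>0$ with $R(t)v\le v-\one$ for all $t\in[0,1]^n$.

\emph{(b)} There is a matrix $\Pi=(\pi_{ij})$ with zero diagonal, positive off-diagonal entries and $\rho(\Pi)<1$, such that $\sum_{j\ne i}J_{ij}^2/\pi_{ij}\le1$ and $\sum_{j\ne i}K_{ij}^2/\pi_{ij}\le1$ for all $i$.
\end{lem}

\begin{proof}
(a) The vector $v(t)=(I-R(t))^{-1}\one$ is positive and continuous in $t$. Let $t^*$ maximize $\one^Tv(t)$, and put $v=v(t^*)$. Suppose that $(R(t)v)_i>v_i-1$ for some $t$ and $i$. Let $t'$ be $t^*$ with its $i$th entry replaced by $t_i$. Then $(I-R(t'))v=\one-ce_i$, where $c>0$ and $e_i$ is the $i$th unit vector. Hence $v(t')=v+c(I-R(t'))^{-1}e_i$ has a larger sum than $v$, a contradiction.

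(b) Take $\eta>0$ with $\eta\one^Tv<1$. For $\tau\in[0,1]$ and $j\ne i$ put
\[
f_{ij}(\tau)=\sqrt{(1-\tau)J_{ij}^2+\tau K_{ij}^2+\eta^2},\qquad F_i(\tau)=\sum_{j\ne i}f_{ij}(\tau)v_j .
\]
By (a), $F_i(\tau)<v_i$. Let $\tau_i$ maximize $F_i$ on $[0,1]$, and put $\pi_{ij}=v_if_{ij}(\tau_i)/v_j$. Then $\Pi$ is similar to the matrix with zero diagonal and off-diagonal entries $f_{ij}(\tau_i)$. That matrix maps $v$ to a strictly smaller vector, so $\rho(\Pi)<1$. Since $f_{ij}^2$ is affine and $F_i'(\tau_i)(\tau-\tau_i)\le0$,
\[
\sum_{j\ne i}\frac{f_{ij}(\tau)^2}{\pi_{ij}}=\frac{F_i(\tau_i)+2F_i'(\tau_i)(\tau-\tau_i)}{v_i}<1 .
\]
Now take $\tau=0$ and $\tau=1$.
\end{proof}

\begin{lem}\label{lorentz}
Fix an index $i$ and numbers $c_j>0$. For complex vectors put $[y,y']=y_i\overline{y'_i}-\sum_{j\ne i}c_jy_j\overline{y'_j}$. If $[P,P]\ge0$, $[S,S]\ge0$ and $[P,S]\ne0$, then for every $y$
\[
[y,y]\le2\re\frac{[P,y]\,[y,S]}{[P,S]} .
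\]
\end{lem}

\begin{proof}
Put $\gamma=[y,S]/[P,S]$ and $w=y-\gamma P$, so that $[w,S]=0$. Since $S\ne0$ and $[S,S]\ge0$, we have $S_i\ne0$. The Cauchy--Schwarz inequality gives $|w_i||S_i|\le(\sum_{j\ne i}c_j|w_j|^2)^{1/2}|S_i|$. Therefore
\[
0\ge[w,w]=[y,y]-2\re(\gamma[P,y])+|\gamma|^2[P,P]\ge[y,y]-2\re(\gamma[P,y]).\qedhere
\]
\end{proof}

The last lemma is a discrete inequality of Zames--Falb type \cite{ZF}. We include a direct proof.

\begin{lem}\label{zf}
Let $p_k,q_k\ge0$ and $p_kq_k=0$ for $k\ge0$, and let $\lambda,\mu\in[0,1)$. Define $\varphi_0=\psi_0=0$ and
\begin{equation}\label{filter}
\varphi_k=\mu\varphi_{k-1}+p_k-p_{k-1},\qquad \psi_k=\lambda\psi_{k-1}+q_k-q_{k-1}\qquad(k\ge1).
\end{equation}
Then $\sum_{k=0}^{m}\varphi_k\psi_k\le0$ for every $m$.
\end{lem}

\begin{proof}
Put $p'_k=p_k-\varphi_k$ and $q'_k=q_k-\psi_k$. Then $p'_0=p_0$, $q'_0=q_0$, and
\[
p'_{k+1}=\mu p'_k+(1-\mu)p_k,\qquad q'_{k+1}=\lambda q'_k+(1-\lambda)q_k .
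\]
So $p'_k,q'_k\ge0$. Expanding and using $p_kq_k=0$, we find
\[
(1-\lambda\mu)\varphi_k\psi_k+p'_{k+1}q'_{k+1}-p'_kq'_k=-(1-\mu)p'_kq_k-(1-\lambda)p_kq'_k\le0 .
\]
Sum over $k$ and use $p'_0q'_0=0$.
\end{proof}

\section{Main results}

In this section $A=M-N$, and $A$ and $M$ have positive diagonal. Put
\[
E=N+D,\qquad Q=M+D+2I=A+E+2I .
\]
The matrix $E$ has diagonal entries $m_{ii}$ and off-diagonal entries $n_{ij}$. Since $x+w-|w-x|=2\min(x,w)$, equation \eqref{iter} says that $x^{k+1}=x^k+\delta^k$, where
\begin{equation}\label{step}
Q\delta^k=-2\min(x^k,Ax^k+\sigma).
\end{equation}
The right side vanishes exactly at the solutions of \eqref{lcp}.

The iterates are written as positive parts in \cite{KDD}, although \eqref{iter} does not by itself enforce nonnegativity. We therefore treat two readings. The first is the recursion used in the proofs of \cite{KDD}.

\begin{mthd}\label{m1}
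Choose $x^0\in\R^n$. For $k=0,1,\dots$, solve \eqref{step} and set $x^{k+1}=x^k+\delta^k$.
\end{mthd}

\begin{mthd}\label{m2}
Choose $x^0\ge0$. For $k=0,1,\dots$, solve \eqref{step} and set $x^{k+1}=(x^k+\delta^k)_+$.
\end{mthd}

We call a method \emph{globally convergent} for a splitting if $Q$ is nonsingular and the iterates tend to a solution of \eqref{lcp} for every $\sigma$ and every admissible $x^0$. Following \cite{KDD}, the choice
\begin{equation}\label{aor}
M=\tfrac1\alpha(D-\beta L),\qquad N=\tfrac1\alpha\big[(1-\alpha)D+(\alpha-\beta)L+\alpha U\big]\qquad(\alpha>0)
\end{equation}
is called NPAOR. The cases $\beta=\alpha$ and $\beta=\alpha=1$ are called NPSOR and NPGS.

The first estimate bounds all the increments of Method \ref{m1} by the initial one.

\begin{thm}\label{energy}
Let $\varepsilon=\min(\frac12,a_{11},\dots,a_{nn})$. Suppose that $\Pi$ has zero diagonal, positive off-diagonal entries and $\rho(\Pi)<1$, and that for all $i$
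\begin{equation}\label{cone}
\sum_{j\ne i}\frac{a_{ij}^2}{\pi_{ij}}\le a_{ii}^2,\qquad \sum_{j\ne i}\frac{n_{ij}^2}{\pi_{ij}}\le(m_{ii}+\varepsilon)^2 .
\end{equation}
Then $Q$ is nonsingular. Moreover, there is $C>1$, independent of $\sigma$ and $x^0$, such that Method \ref{m1} satisfies
\[
\sum_{k\ge0}\|\delta^k\|^2\le C\|\delta^0\|^2 .
\]
\end{thm}

\begin{proof}
In Steps 1--4 the row index $i$ is fixed.

\emph{Step 1: a Hermitian form.} On $\C^{n+1}$, with coordinates $0,1,\dots,n$, define
\[
[y,y']=y_i\overline{y'_i}-y_0\overline{y'_0}-\sum_{j\ne0,i}\frac{y_j\overline{y'_j}}{\pi_{ij}} .
\]
The real vectors with $y_i\ge0$ and $[y,y]\ge0$ form a convex cone $\mathcal K$. Let $h$ and $e$ be the $i$th rows of $E+\varepsilon I$ and $I$, extended by $h_0=e_0=0$. Let $a$ be the $i$th row of $A$, extended by a real number $a_0$ such that $[a,a]=0$. By \eqref{cone} such a number exists, and $a,h,e\in\mathcal K$. Put
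\[
g=a+h+(2-\varepsilon)e\in\mathcal K,\qquad u=g-2e,\qquad v=g-2a .
\]
For $\xi\in\C^n$ write $y\cdot\xi=\sum_{j=1}^ny_j\xi_j$. Thus $g\cdot\xi=(Q\xi)_i$.

If $Q\xi=0$, then $g\in\mathcal K$ and the Cauchy--Schwarz inequality give $|\xi_i|^2\le\sum_j\pi_{ij}|\xi_j|^2$. This holds for every $i$, and $(I-\Pi)^{-1}\ge0$, so $\xi=0$. Hence $Q$ is nonsingular.

\emph{Step 2: the multiplier.} Put $b_1=[g,u]$ and $b_2=[g,v]$. Since $a+h\in\mathcal K$, $a_i+h_i\ge2\varepsilon$ and $2-2\varepsilon\ge1$,
\[
b_1=[a+h,a+h]+(2-2\varepsilon)(a_i+h_i)-\varepsilon(2-\varepsilon)>0 .
\]
Since $[a,a]=0$ and $g-a=h+(2-\varepsilon)e$, we also have $b_2=[g-a,g-a]>0$. For $|z|=1$ let $P=g-zu$ and $S=g-zv$. Expanding gives
\begin{gather*}
[P,P]=4+b_1|1-z|^2,\qquad [S,S]=b_2|1-z|^2,\\
[P,S]=4a_{ii}+b_1(1-z)+b_2(1-\bar z).
\end{gather*}
The equation $(\kappa-b_1)(\kappa-b_2)=4a_{ii}\kappa$ has a root $\kappa>\max(b_1,b_2)$. The numbers $\mu=b_1/\kappa$ and $\lambda=b_2/\kappa$ lie in $(0,1)$, and
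\[
[P,S]=\kappa(1-\mu z)(1-\lambda\bar z)\ne0 .
\]
Given $\xi\in\C^n$, apply Lemma \ref{lorentz} to the vector $y$ with $y_0=0$, $y_i=\bar\xi_i$ and $y_j=-\pi_{ij}\bar\xi_j$ otherwise. As $[P,y]=P\cdot\xi$ and $[S,y]=S\cdot\xi$, we obtain
\begin{equation}\label{freq}
|\xi_i|^2-\sum_{j}\pi_{ij}|\xi_j|^2\le\frac2\kappa\re\left(\frac{(g-zu)\cdot\xi}{1-\mu z}\;\overline{\left(\frac{(g-zv)\cdot\xi}{1-\lambda z}\right)}\right)\qquad(|z|=1).
\end{equation}

\emph{Step 3: truncation.} We do not yet know that the increments are square summable, so we modify the sequence. Fix an integer $T\ge1$ and let $\tilde x^k=x^k$ for $k\le T$. For $k\ge T$ keep all coordinates $j\ne i$ fixed and set
\[
\tilde x^{k+1}_i=\tilde x^k_i-\frac{2}{Q_{ii}}\min\big(\tilde x^k_i,(A\tilde x^k+\sigma)_i\big).
\]
This iterates a continuous piecewise affine map of one variable. Its slopes $1-2/Q_{ii}$ and $1-2a_{ii}/Q_{ii}$ lie in $(-1,1)$. Hence $\xi^k=\tilde x^{k+1}-\tilde x^k$ decays geometrically, and $\xi(z)=\sum_{k\ge0}\xi^kz^k$ is analytic near the closed unit disc.

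The $i$th row of \eqref{step} holds for the modified sequence at every $k\ge0$. So the numbers
\[
p_k=g\cdot\xi^k+2\tilde x^k_i,\qquad q_k=g\cdot\xi^k+2(A\tilde x^k+\sigma)_i
\]
satisfy $\min(p_k,q_k)=0$. For $k\ge1$ we also have
\[
p_k-p_{k-1}=g\cdot\xi^k-u\cdot\xi^{k-1},\qquad q_k-q_{k-1}=g\cdot\xi^k-v\cdot\xi^{k-1}.
\]

\emph{Step 4: the estimate for one row.} Define real sequences $\varphi_k,\psi_k$ by
\[
\varphi(z)=\sum_{k\ge0}\varphi_kz^k=\frac{(g-zu)\cdot\xi(z)}{1-\mu z},\qquad
\psi(z)=\sum_{k\ge0}\psi_kz^k=\frac{(g-zv)\cdot\xi(z)}{1-\lambda z}.
\]
They satisfy \eqref{filter}, with initial values $\varphi_0=\psi_0=g\cdot\delta^0$. Thus Lemma \ref{zf} applies to $\varphi_k-\mu^k\varphi_0$ and $\psi_k-\lambda^k\varphi_0$. It yields
\[
\sum_{k\ge0}\varphi_k\psi_k\le\varphi_0\big(\varphi(\lambda)+\psi(\mu)\big)-\frac{\varphi_0^2}{1-\lambda\mu}.
\]
For $s\in\{\lambda,\mu\}$ we have $\|\xi(s)\|^2\le(1-s^2)^{-1}\sum_k\|\xi^k\|^2$. Now put $\xi=\xi(z)$ in \eqref{freq}, average over the unit circle and use Parseval's identity. This gives
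\begin{equation}\label{row}
\sum_k(\xi^k_i)^2-\sum_{j}\pi_{ij}\sum_k(\xi^k_j)^2\le\frac2\kappa\sum_k\varphi_k\psi_k\le C_i\|\delta^0\|\Big(\sum_k\|\xi^k\|^2\Big)^{1/2},
\end{equation}
where $C_i$ depends only on $A$, $M$ and $\Pi$.

\emph{Step 5: combining the rows.} Let $X_i$ be the finite number $\sum_k(\xi_i^k)^2$, computed from the modified sequence of row $i$. Then $X_i\ge\sum_{k<T}(\delta_i^k)^2$. In the modified sequence of row $i$, each coordinate $j\ne i$ satisfies $\sum_k(\xi^k_j)^2=\sum_{k<T}(\delta_j^k)^2\le X_j$. So \eqref{row} implies, for $X=(X_1,\dots,X_n)^T$,
\[
(I-\Pi)X\le\big(\max_iC_i\big)\|\delta^0\|(\one^TX)^{1/2}\,\one .
\]
Multiplying by $\one^T(I-\Pi)^{-1}\ge0$ gives $\one^TX\le C\|\delta^0\|^2$, with $C>1$ independent of $T$, $\sigma$ and $x^0$. Since $\sum_{k<T}\|\delta^k\|^2\le\one^TX$, the theorem follows on letting $T\to\infty$.
\end{proof}

The second estimate holds for both methods. It concerns the scaled residual
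\[
r(x)=\min(Dx,Ax+\sigma)=Dx-(Bx-\sigma)_+
\]
and the $Z$-matrix $W$ with entries
\begin{equation}\label{W}
w_{ii}=\min(a_{ii},m_{ii}+2),\qquad w_{ij}=-\max(|a_{ij}|,|m_{ij}|,|n_{ij}|)\quad(i\ne j).
\end{equation}

\begin{thm}\label{resid}
If $Q$ is nonsingular, then Methods \ref{m1} and \ref{m2} both satisfy
\[
|r(x^{k+1})|+W|\delta^k|\le|r(x^k)|\qquad(k\ge0).
\]
\end{thm}

\begin{proof}
Write $x=x^k$, $x'=x^{k+1}$, $\delta=\delta^k$ and $r=r(x)$. Fix $i$, and put
\[
d=a_{ii},\qquad s=d/Q_{ii}\in(0,1),\qquad s'=\min(s,1-s).
\]
All sums below run over $j\ne i$.

Comparing the two minima shows that $\min(x_i,(Ax+\sigma)_i)=\kappa r_i$ for some $\kappa$ between $1$ and $1/d$. With $\theta=2s\kappa>0$, row $i$ of \eqref{step} becomes
\begin{equation}\label{rowi}
d\delta_i=-\theta r_i-s\sum m_{ij}\delta_j .
\end{equation}
We have $s+s'\le1$, and also $s+s'\le2s\le d$. Hence $\kappa(s+s')\le1$, that is, $2-\theta\ge\theta s'/s$. Since $\theta\ge\theta s'/s$ as well, we get $|1-\theta|\le1-\theta s'/s$. Bound $\theta|r_i|$ from below by \eqref{rowi}, and note that $ds'/s=w_{ii}$. This gives
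\begin{equation}\label{loss}
|1-\theta||r_i|\le|r_i|-w_{ii}|\delta_i|+s'\sum|m_{ij}||\delta_j| .
\end{equation}

In either method $x'_j-x_j$ lies between $0$ and $\delta_j$. The positive part is nondecreasing and $1$-Lipschitz. So there are $\gamma_j\in[0,1]$ with
\[
f:=\big((Bx'-\sigma)_i\big)_+=\big((Bx-\sigma)_i\big)_+-\sum\gamma_ja_{ij}\delta_j .
\]
Since $f\ge0$, in either method
\[
|r_i(x')|=|dx'_i-f|\le|d(x_i+\delta_i)-f|=\Big|(1-\theta)r_i+\sum(\gamma_ja_{ij}-sm_{ij})\delta_j\Big| .
\]
In view of \eqref{loss}, it remains to check that
\[
s'|m_{ij}|+|\gamma_ja_{ij}-sm_{ij}|=\max_{\pm}|\gamma_ja_{ij}-(s\pm s')m_{ij}|\le|w_{ij}| .
\]
The points $(\gamma_j,s\pm s')$ lie in the unit square. At its corners the convex function $(\gamma,\tau)\mapsto|\gamma a_{ij}-\tau m_{ij}|$ takes the values $0$, $|a_{ij}|$, $|m_{ij}|$ and $|n_{ij}|$. This proves the inequality.
\end{proof}

\section{Convergence analysis}

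We begin with the general convergence theorem.

\begin{thm}\label{main}
Let $A=M-N$ be an $H_+$-matrix, and let $M$ have positive diagonal. Suppose that the ratio matrices satisfy
\[
\rho_*(J,K)\le1 .
\]
Then Method \ref{m1} is globally convergent. There are $c>0$ and $\gamma\in(0,1)$, depending only on $A$ and $M$, such that
\[
\|x^k-x^*\|\le c\,\gamma^k\,\|\min(x^0,Ax^0+\sigma)\|\qquad(k\ge0).
\]
\end{thm}

\begin{proof}
Take $\varepsilon$ as in Theorem \ref{energy}, and put $K'_{ij}=K_{ij}m_{ii}/(m_{ii}+\varepsilon)$. Let $R'(t)\le R(t)$ be the matrices of Definition \ref{defrho} for the pair $(J,K')$.

We claim that $\rho_*(J,K')<1$. Otherwise, for some $t$ and some index set $\mathcal I$, the principal submatrix $R'(t)_{\mathcal I}$ is irreducible with spectral radius at least $1$. Since $\rho(R(t)_{\mathcal I})\le1$, Lemma \ref{std}(b) gives $R'(t)_{\mathcal I}=R(t)_{\mathcal I}$. Thus $t_iK_{ij}=0$ for $i,j\in\mathcal I$, and so $R'(t)_{\mathcal I}\le J_{\mathcal I}$. This contradicts $\rho(J)<1$.

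Lemma \ref{weights}(b), applied to $(J,K')$, now provides a matrix $\Pi$ as required in Theorem \ref{energy}. Apply that theorem with initial vector $x^k$. The tails $s_k=\sum_{l\ge k}\|\delta^l\|^2$ are finite and satisfy $s_k\le C(s_k-s_{k+1})$. Hence
\[
\|\delta^k\|^2\le s_k\le C(1-1/C)^k\|\delta^0\|^2 .
\]
So $x^k$ converges, and by \eqref{step} its limit is $x^*$. Summing the bounds on $\|\delta^l\|$ for $l\ge k$, and using \eqref{step} for $\delta^0$, gives the estimate with $\gamma=(1-1/C)^{1/2}$.
\end{proof}

\begin{rem}
The ratio matrices do not change under positive row scaling. Let $\Omega$ be any positive diagonal matrix, and apply Theorem \ref{main} to $\Omega^{-1}A$, $\Omega^{-1}M$ and $\Omega^{-1}\sigma$. Under the same hypotheses, the iteration
\[
(M+2\Omega+D)x^{k+1}=(N+\Omega+D)x^k+|(A-\Omega)x^k+\sigma|-\sigma
\]
therefore converges. This is the iteration of Wu and Li \cite{WuLi} for the splitting shifted by $\Omega+D$. No lower or upper bound on $\Omega$ is needed.
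\end{rem}

The next theorem allows projection and has explicit constants. Its error bound is of the kind studied by Chen and Xiang \cite{CX}. The additional fact here is that the bound decreases along the iteration.

\begin{thm}\label{thmW}
Let $A$ and $M$ have positive diagonal, and let the matrix $W$ in \eqref{W} be an $M$-matrix. Then Methods \ref{m1} and \ref{m2} are globally convergent. The vectors $b^k=W^{-1}|r(x^k)|$ satisfy
\[
|x^k-x^*|\le b^k,\qquad b^{k+1}\le b^k-|\delta^k|,\qquad \|b^{k+1}\|_1\le(1-1/C_0)\|b^k\|_1,
\]
where $C_0=\frac12\big\|W^{-1}\max(I,D)\,|Q|\big\|_1$.
\end{thm}

\begin{proof}
We have $\langle A\rangle\ge W$ and $\langle Q\rangle\ge W$. So $A$ is an $H_+$-matrix and $Q$ is nonsingular. Multiplying the inequality of Theorem \ref{resid} by $W^{-1}\ge0$ gives the second assertion. By \eqref{step},
\[
|r(x^k)|\le\max(I,D)\,|\min(x^k,Ax^k+\sigma)|\le\tfrac12\max(I,D)\,|Q|\,|\delta^k| .
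\]
Thus $\|b^k\|_1\le C_0\|\delta^k\|_1$, and the third assertion follows from the second. Finally,
\[
\sum_{l\ge k}|x^{l+1}-x^l|\le\sum_{l\ge k}|\delta^l|\le b^k .
\]
So $x^k$ converges and $\delta^k\to0$. By \eqref{step} the limit is $x^*$, and the first assertion follows.
\end{proof}

An $H$-compatible splitting of an $H_+$-matrix is an $H$-splitting. The following corollary therefore contains \cite[Theorem 4.2]{KDD}, with \eqref{old} removed.

\begin{cor}\label{corH}
For every $H$-splitting of an $H_+$-matrix, the hypotheses of Theorems \ref{main} and \ref{thmW} hold. In particular, Methods \ref{m1} and \ref{m2} converge globally and linearly.
\end{cor}

\begin{proof}
Let $G=\langle M\rangle-|N|$. From $|m_{ii}|>|n_{ii}|$ and $m_{ii}-n_{ii}>0$ we get $m_{ii}>0$. Hence $G_{ii}\le\min(a_{ii},m_{ii})$. For $i\ne j$ we have $|G_{ij}|=|m_{ij}|+|n_{ij}|\ge|w_{ij}|$. So $W\ge G$, and $W$ is an $M$-matrix. Also $\max(J,K)_{ij}\le|G_{ij}|/G_{ii}$ for $i\ne j$, which gives $\rho_*(J,K)<1$.
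\end{proof}

We now turn to necessity. We choose unfavourable complex phases for the entries, as in the theory of equimodular sets \cite{Varga}, and then realize the phases by real permutation blocks. Let $c>0$ and $s\in[0,1]$, and let $S_{ij}$ $(i\ne j)$ be permutation matrices of a common order $\ell$. The corresponding \emph{lift} of an $n\times n$ matrix $X$ is the block matrix $\widehat X$ with diagonal blocks $c\,x_{ii}I_\ell$ and off-diagonal blocks $c\,s\,x_{ij}S_{ij}$. A lift of an $H_+$-matrix is an $H_+$-matrix, because $v>0$ and $\langle A\rangle v>0$ imply $\langle\widehat A\rangle(v\otimes\one)>0$.

\begin{lem}\label{fail}
Let $A=M-N$ be an $H_+$-matrix, and let $M$ have positive diagonal. Suppose that $\rho(R(t))>1$, where $t_i=\omega^2m_{ii}^2/(a_{ii}^2+\omega^2m_{ii}^2)$ for some $\omega>0$. Then there is a lift $\widehat A=\widehat M-\widehat N$ for which both methods are well defined and neither is globally convergent.
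\end{lem}

\begin{proof}
Let $H(z)=(1+z)A+(1-z)E$, with entries $h_{ij}(z)$. The point $z_0=(1-\mathrm i\omega)/(1+\mathrm i\omega)$ lies on the unit circle, and $H(z_0)=(1+z_0)(A+\mathrm i\omega E)$. Hence $|h_{ij}(z_0)/h_{ii}(z_0)|=R(t)_{ij}$ for $i\ne j$. By continuity there is $z_1$ with $|z_1|<1$ such that the matrix $R_1$, with zero diagonal and off-diagonal entries $|h_{ij}(z_1)/h_{ii}(z_1)|$, has spectral radius $1/s_1>1$.

Choose numbers $\theta_{ij}$ of modulus one with $\theta_{ij}h_{ij}(z_1)/h_{ii}(z_1)=-(R_1)_{ij}$. Consider the matrix with diagonal entries $h_{ii}(z)$ and off-diagonal entries $s_1\theta_{ij}h_{ij}(z)$. At $z_1$ it is a row scaling of $I-s_1R_1$, hence singular. At $z=1$ it is an $H$-matrix, hence nonsingular. So its determinant is a nonzero polynomial with a zero in the open unit disc. By Hurwitz's theorem, such a zero persists under two small changes:
\begin{itemize}
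\item each $\theta_{ij}$ is replaced by a nearby $\ell$th root of unity, with $\ell$ large;
\item $2(1-z)/c$ is added to each diagonal entry, with $c$ large.
\end{itemize}
Make these changes. Let $f$ be an eigenvector of the cyclic shift of order $\ell$ whose eigenvalue is a primitive $\ell$th root of unity. Let $S_{ij}$ be the power of this shift with $S_{ij}f=\theta_{ij}f$. For the lift with parameters $c$, $s$, $S_{ij}$, put $Q_s=\widehat A+\widehat E+2I$ and
\[
F_s(z)=\det\big((1+z)\widehat A+(1-z)(\widehat E+2I)\big)=\det\big((1-z)Q_s+2z\widehat A\big).
\]
Testing on vectors $y\otimes f$ shows that $F_{s_1}$ has a zero in the open disc. For $s=0$ the matrices $\widehat A$ and $\widehat E+2I$ are positive diagonal, so $F_0$ has no zero in the closed disc.

By compactness there is a least $s\in(0,s_1]$ for which $F_s$ has a zero $z$ in the closed disc. We use this $s$. Since $\widehat A$ is nonsingular, $F_s(1)\ne0$. By Hurwitz's theorem and the minimality of $s$, the polynomial $F_s$ has no zero in the open disc. Therefore $|z|=1$ and $\det Q_s=F_s(0)\ne0$.

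Choose $y$ with $(z^{-1}-1)Q_sy=-2\widehat Ay$ and $\re y\ne0$. Put $\sigma=-\widehat A\one$, so that $x^*=\one$, and
\[
x^k=\one+\eta\re(z^{-k}y).
\]
For small $\eta>0$ and all $k$ we have $x^k>0$ and $x^k>\widehat Ax^k+\sigma$. Also $Q_s(x^{k+1}-x^k)=-2(\widehat Ax^k+\sigma)$. So both methods generate this sequence. Since $z^{-k}$ comes arbitrarily close to $1$ for infinitely many $k$, the sequence does not tend to $x^*$.
\end{proof}

\begin{defn}\label{dom}
Let $J,K\ge0$ be $n\times n$ matrices with zero diagonal. Consider a splitting $A=M-N$ of order $\ell n$, for any $\ell\ge1$, in which $A$ and $M$ have positive diagonal. It is \emph{dominated by} $(J,K)$ if there are permutation matrices $S_{ij}$ of order $\ell$ such that its two ratio matrices are at most the block matrices $(J_{ij}S_{ij})$ and $(K_{ij}S_{ij})$ respectively.
\end{defn}

For $\ell=1$ this means $|a_{ij}|\le J_{ij}a_{ii}$ and $|n_{ij}|\le K_{ij}m_{ii}$ for $i\ne j$. For larger $\ell$, each unknown is replaced by $\ell$ copies, whose rows obey the same bounds.

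\begin{thm}\label{exact}
Let $J,K\ge0$ have zero diagonal, and let $\rho(J)<1$. Method \ref{m1} is globally convergent for every splitting dominated by $(J,K)$ if and only if $\rho_*(J,K)\le1$. The condition is also necessary for Method \ref{m2}.
\end{thm}

\begin{proof}
Suppose that $\rho_*(J,K)\le1$, and let $J',K'$ be the ratio matrices of a dominated splitting. If $v>0$ and $Jv<v$, then $J'(v\otimes\one)<v\otimes\one$. So its system matrix is an $H_+$-matrix.

Let $\eta>1$. Lemma \ref{weights}(a), applied to $(J/\eta,K/\eta)$, gives $v>0$ with $R(t)v<\eta v$ for all $t$. Comparing row by row, every matrix $R'(t')$ formed from $(J',K')$ satisfies $R'(t')(v\otimes\one)<\eta\,(v\otimes\one)$. As $\eta>1$ is arbitrary, $\rho_*(J',K')\le1$, and Theorem \ref{main} applies.

Conversely, suppose that $\rho_*(J,K)>1$. By continuity, $\rho(R(t))>1$ for some $t\in(0,1)^n$. Put
\[
A=I-J,\qquad E=\diag\Big(\sqrt{t_i/(1-t_i)}\Big)(I-K),\qquad N=E-I,\qquad M=A+N .
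\]
This splitting has ratio matrices $J$ and $K$, and it satisfies the hypotheses of Lemma \ref{fail} with $\omega=1$. The lift given by that lemma is dominated by $(J,K)$.
\end{proof}

\begin{cor}\label{corAOR}
Let $0<\rho_0<1$, $\alpha>0$ and $\beta\in\R$. Method \ref{m1} with the splitting \eqref{aor} is globally convergent for all $H_+$-matrices, of all orders, with $\rho(D^{-1}|B|)\le\rho_0$ if and only if
\begin{equation}\label{range}
\max(\alpha,|\alpha-\beta|)\le1/\rho_0 .
\end{equation}
Consequently it is globally convergent for all $H_+$-matrices if and only if $\alpha\le1$ and $|\alpha-\beta|\le1$. When $0\le\beta\le\alpha$, both statements also hold for Method \ref{m2}.
\end{cor}

\begin{proof}
Here $J=D^{-1}(|L|+|U|)$ and $K=D^{-1}(|\alpha-\beta|\,|L|+\alpha|U|)$. Under \eqref{range} we have $\max(J,K)\le J/\rho_0$, so Theorem \ref{main} applies. If also $0\le\beta\le\alpha$, then $w_{ij}=-|a_{ij}|$ for $i\ne j$, and $w_{ii}=\min(a_{ii},a_{ii}/\alpha+2)>\rho_0a_{ii}$. So $W$ is an $M$-matrix, and Theorem \ref{thmW} applies.

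Suppose now that $\alpha>1/\rho_0$. Let $A=I-\rho_0Z$, where $Z$ is the cyclic permutation matrix with ones at the positions $(i,i+1)$ and $(n,1)$. For $\tau\in(0,1)$,
\[
\rho(R(\tau\one))=\rho_0\,(1-\tau+\tau\alpha^2)^{\frac{n-1}{2n}}\big(1-\tau+\tau(\alpha-\beta)^2\big)^{\frac1{2n}} .
\]
This exceeds $1$ if we first take $\tau$ close to $1$ and then take $n$ large. The diagonals of $A$ and $M$ are constant, so $t=\tau\one$ has the form required in Lemma \ref{fail}. In the resulting lift, $\widehat M$ is the matrix \eqref{aor} of $\widehat A$, with the same $\alpha$ and $\beta$. The first ratio matrix of the lift has row sums $s\rho_0\le\rho_0$. So both methods fail within the stated class. If $|\alpha-\beta|>1/\rho_0$, use $Z^T$ in place of $Z$, which interchanges the two exponents.

The statement for all $H_+$-matrices follows by requiring \eqref{range} for every $\rho_0<1$.
\end{proof}

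\section{Numerical examples}

The two examples below are worked in exact arithmetic.

\begin{ex}
The two families of test matrices in \cite[Section 5]{KDD} have $D=8I$, and the row sums of $|B|$ are at most $4$. In both, $|B|$ has the principal submatrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. So $\rho(|B|)\ge1$, and \eqref{old} fails.

Corollary \ref{corAOR} applies with $\rho_0=\frac12$. It shows that NPSOR converges for $0<\alpha\le2$, with or without projection, in every dimension. This covers the values $\alpha=1$ and $\alpha=1.7$ used in those experiments.
\end{ex}

\begin{ex}\label{ex2}
Consider NPGS for
\[
A=\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\qquad \sigma=\begin{pmatrix}-5\\5\end{pmatrix},\qquad\text{so that}\qquad
x^*=\begin{pmatrix}1\\0\end{pmatrix},\qquad Q=\begin{pmatrix}12&0\\-4&12\end{pmatrix}.
\]
For $x^0=(1,\eta)^T$ with $\eta>0$, we have $\min(x^0,Ax^0+\sigma)=(-4\eta,\eta)^T$. Both methods give
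\[
x^0-x^*=(0,\eta)^T,\qquad x^1-x^*=\big(\tfrac23\eta,\tfrac{19}{18}\eta\big)^T .
\]
Both components of the error grow. Any $T\ge0$ with $|x^1-x^*|\le T|x^0-x^*|$ has $\rho(T)\ge T_{22}\ge19/18$. Likewise, the step is not a contraction in any diagonally weighted $p$-norm, even near $x^*$. So no refinement of these one-step error estimates can prove Corollary \ref{corH}.

Theorem \ref{thmW} applies with $W=A$. For $\eta=18$, its error bound falls from $b^0=(80,82)^T$ to $b^1=\frac19(272,304)^T$.

For the same matrix, take \eqref{aor} with $\alpha=1$ and $\beta=2$. Then $\langle M\rangle-|N|=\left(\begin{smallmatrix}5&-4\\-12&5\end{smallmatrix}\right)$ has negative determinant, so this is not an $H$-splitting. However, $K=J$ and $\rho_*(J,K)=\frac45$, and Method \ref{m1} converges by Theorem \ref{main}.
\end{ex}

\section{Conclusion}

The projected type iteration of \cite{KDD} converges linearly for every $H$-splitting of an $H_+$-matrix, with no restriction on the size of the entries. For the recursion \eqref{iter}, the condition $\rho_*\le1$ characterizes convergence on a class of dominated splittings, and \eqref{range} is the exact parameter range of NPAOR. These converses concern classes of matrices, so an individual splitting may still converge when $\rho_*>1$. When the iterates are projected after each step, we have proved convergence for all $H$-splittings and found the exact NPAOR range for $0\le\beta\le\alpha$. We do not know whether $\rho_*\le1$ alone suffices for that variant.

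\end{document}
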